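# Logarithmically Many Inner Products Estimate Diffusion Training Scores to Constant Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Low variance estimators of the diffusion score compare each noisy training example with a large part of the training set. We ask how much of the noisy example must be read when, as in training, the clean example that produced it is known. For every set of $N$ points in any dimension, we give a biased estimator that takes, on average, $O_\varepsilon(\log N)$ adaptively chosen inner products with the noisy example. Its mean squared error, integrated over noise levels with the likelihood weighting, is an $\varepsilon$ fraction of that of the single-sample estimator. For any distribution with bounded support, a version holds at each noise level $t$, with $\log N$ replaced by the denoising error near $t$ divided by $t^2$. The order $\log N$ is optimal. Adaptivity is essential: with directions fixed in advance, no single power of $\log N$ suffices for all $\varepsilon$. We allow unlimited preprocessing, and the hidden constant is $e^{O(1/\varepsilon^2)}$. In the entropy form of the bound, a factor $e^{\Omega(1/\varepsilon)}$ is unavoidable.

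## 1. Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) and consistency models (Song et al., 2023) are trained on pairs $(x,z)$, where $z$ is a noisy copy of a training point $x$. The ideal target is the posterior mean $\mathbb E[x\mid z]$, which determines the score. Computing it takes a pass over the dataset, so the *source* $x$ is normally used in its place.

Better targets are available at a price. Stable Target Fields (STF; Xu et al., 2023) reweight a random reference batch. Niedoba et al. (2024) obtain much smaller error by retrieving the nearest neighbours of $z$. Exhaustive retrieval takes $N$ inner products per example, and they identify its runtime as an obstacle on large datasets. This leaves open how many inner products an accurate target needs.

We show that, for any fixed relative error, the answer is of order $\log N$. Our estimator performs no search. It measures $z$ along the direction in which the posterior mean is expected to differ most from the source, updates that expectation, and repeats. The main work is to prove that once no such direction remains, the unmeasured part of $z$ hardly affects the posterior mean.

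For a dataset of $N$ distinct points, the comparison is as follows. The integrated error $\mathcal E$ is defined in Section 2.2.

| Estimator | Inner products | Integrated error $\mathcal E$ |
|---|---|---|
| Single sample | $0$ | $\log N$ |
| STF, batch size $n$ | $n-1$ | at least $\log(N/n)$ |
| Exact posterior mean | $N$ | $0$ |
| Any non-adaptive estimator, $r\ge2$ (Theorem 4.5) | $\varepsilon_r(\log N)^r$ | at least $\varepsilon_r\log N$ on some datasets |
| This work (Corollary 4.2) | $e^{O(1/\varepsilon^2)}\log N$ on average | at most $\varepsilon\log N$ |

The underlying result, Theorem 4.1, holds for every distribution with bounded support and involves neither $N$ nor the dimension. It says that, given a data point, the optimal denoiser is nearly determined by about as many noise coordinates as the data has effective dimensions at that scale. The exception is a noise level at which the denoising error changes abruptly. No manifold or smoothness assumption is needed.

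For finite data, the estimator at a given noise level can be stored in polynomial space and evaluated in time $O_\varepsilon(d\log N)$ (Theorem 4.3).

## 2. Background

### 2.1. Scores and Posterior Means

Let $x\sim p_{\rm data}$ have bounded support in $\mathbb R^d$, and let $z=x+tg$ with $g\sim\mathcal N(0,I)$. Define

$$\mu_t(z)=\mathbb E[x\mid z],\qquad V(t)=\mathbb E|x-\mu_t(z)|^2,\qquad D(t)=V(t)/t^2 .$$

The score is $(\mu_t(z)-z)/t^2$. The nondecreasing function $V$ is the error of the single-sample estimator. We call $D(t)$ the *effective dimension*. Its limit as $t\to0$, when it exists, is the unnormalized MMSE dimension of Wu and Verdú (2011).

We use three standard facts (Guo et al., 2005; Payaró and Palomar, 2009). First, the Jacobian $C=\nabla\mu_t(z)=\mathrm{Cov}(x\mid z)/t^2$ satisfies

$$C\succeq0,\qquad \mathbb E\operatorname{tr}C=D(t),\qquad \mathbb E\operatorname{tr}C^2=\frac{V'(t)}{2t}.\tag{1}$$

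Second, if $z'$ is obtained from $z$ by adding independent noise of variance $s^2-t^2$, then

$$\mathbb E|\mu_s(z')-\mu_t(z)|^2=V(s)-V(t).\tag{2}$$

Third, if $p_{\rm data}$ has finite support and entropy $H$, then

$$\int_0^\infty \frac{V(t)}{t^3}\,dt=H.\tag{3}$$

Since $V$ is nondecreasing, (3) gives $D(t)\le2H$. A uniform distribution on $N$ points has $H=\log N$.

### 2.2. Probe Estimators

A *probe estimator* knows $p_{\rm data}$, $t$ and the source $x$, and may use its own randomness. It sees $z$ only through *probes* $\langle v,z\rangle$, each of which costs as much as one distance evaluation. Each direction $v$ may depend on earlier answers. If none does, the estimator is *non-adaptive*. For an output $\hat\mu$, set

$$\mathrm{MSE}_t=\mathbb E|\hat\mu-\mu_t(z)|^2,\qquad \mathcal E=\int_0^\infty\frac{\mathrm{MSE}_t}{t^3}\,dt .$$

The weight $t^{-3}$ is the likelihood weighting. By (3), the single-sample estimator $\hat\mu=x$ has $\mathcal E=H$.

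We may assume that the probe directions are orthonormal. Given $x$, the estimator's randomness and the answers so far, the projection of $g$ onto the unprobed subspace is then standard Gaussian on that subspace. This follows by induction on the number of probes.

STF with batch size $n$ is non-adaptive and uses $n-1$ probes. Its output is the posterior mean of $x$ given $z$ and the unordered batch. Pythagoras' theorem and (3) therefore give

$$\mathcal E=H-H(x\mid\text{batch})\ge H-\log n.$$

On $N$ equally weighted points, relative error $\varepsilon$ requires $n\ge N^{1-\varepsilon}$.

## 3. Adaptive Probe Score Estimators

### 3.1. Choosing the Probes

Let $u=(\mu_t(z)-x)/t$ be the normalized correction to the single-sample estimate. For fixed $x$ it is a function of $g$ with Jacobian $C$, and $\mathbb E|u|^2=D(t)$.

> **Algorithm 1: Adaptive Probe Score Estimator**
>
> **Input:** source $x$, noise level $t$, threshold $\eta$, probe access to $z$.
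>
> 1. Set $P\leftarrow I$. Let $\mathcal F$ record $x$.
> 2. Compute $\Sigma=\mathbb E[Puu^\top P\mid\mathcal F]$.
> 3. If $\Sigma\preceq\eta I$, **return** $\hat\mu=\mathbb E[\mu_t(z)\mid\mathcal F]$.
> 4. Otherwise let $v$ be a top unit eigenvector of $\Sigma$. Add $\langle v,z\rangle$ to $\mathcal F$, set $P\leftarrow P-vv^\top$, and go to step 2.

Steps 2 and 3 depend on $z$ only through earlier answers, so they can be tabulated in advance (Theorem 4.3).

**Lemma 3.1.** *The number $\tau$ of probes satisfies $\mathbb E\tau\le D(t)/\eta$.*

*Proof.* The directions $v_i$ are orthonormal, so $\sum_{i\le\tau}\langle v_i,u\rangle^2\le|u|^2$. Each term has conditional expectation greater than $\eta$ when $v_i$ is chosen. ∎

### 3.2. Why Stopping Is Safe

When the algorithm stops, $u$ is small along each unprobed direction. There may be arbitrarily many such directions, so this alone does not bound the error. We need two further ingredients.

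The first says that every denoiser is close to one with a dimension-free Lipschitz constant, provided $V$ changes little near $t$.

**Lemma 3.2.** *For all $t,\lambda>0$ there is a smooth bounded map $\nu$, with bounded derivatives and symmetric Jacobian, such that*

$$0\preceq\nabla\nu\preceq(1+1/\lambda)I,\qquad \mathbb E|\nu(z)-\mu_t(z)|^2\le V((1+\lambda)t)-V(t).$$

*Proof.* See Appendix A.1.

The second is a statement about Gaussian space. For a vector field $u$ of a standard Gaussian vector, let $W_\ell(u)$ be the squared $L^2$ norm of its Hermite component of degree $\ell$. Then

$$\mathbb E|u-\mathbb Eu|^2=\sum_{\ell\ge1}W_\ell(u),\qquad \mathbb E\|\nabla u\|_2^2=\sum_{\ell\ge1}\ell\, W_\ell(u).\tag{4}$$

Throughout, $\|\cdot\|_p$ denotes the Schatten $p$-norm of a matrix.

**Proposition 3.3.** *There is an absolute constant $c_1\ge1$ with the following property. Let $u,\tilde u:\mathbb R^n\to\mathbb R^n$ be smooth and bounded, with bounded derivatives and symmetric Jacobians. Suppose that $C=\nabla u\succeq0$ and $\|\nabla\tilde u\|_\infty\le\Lambda$, where $\Lambda\ge1$. Put*

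$$B=\mathbb E\big[|u|^2+\operatorname{tr}C+\operatorname{tr}C^2\big],\qquad \delta=\mathbb E|u-\tilde u|^2 .$$

*If $L\ge1$ is an integer, $R\ge1$, and $\mathbb E\,uu^\top\preceq R^{-2(L+1)}I$, then*

$$\sum_{\ell=1}^LW_\ell(u)\le c_1^L\big(\delta+\Lambda^{1/2}R^{-1/4}B\big).$$

*Proof.* See Appendix B.1.

Thus a nearly Lipschitz gradient of a convex function that is spread evenly over directions has almost no weight at low positive degrees. For a denoiser, (1) and (4) show that there is also little weight at high degrees. Little variance can therefore remain.

The proof views a Hermite coefficient as a symmetric tensor and contracts its slots with Gaussian vectors one at a time. A contraction can create substantial weight on large singular values only if the tensor has a low-rank part on some pair of slots. Such a part would give the Jacobian many small eigenvalues whose absolute values have a large sum. Since $C\succeq0$, that sum is controlled by $\operatorname{tr}C$.

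## 4. Estimator Performance

### 4.1. Analysis

Write $\Delta_\varepsilon(t)=V((1+\varepsilon)t)-V(t)$.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following holds. Let $p_{\rm data}$ have bounded support, and let $t>0$ and $\varepsilon\in(0,1]$. Then some probe estimator satisfies*

$$\mathbb E\tau\le e^{c_0/\varepsilon^2}\,\frac{V((1+\varepsilon)t)}{t^2},\qquad \mathrm{MSE}_t\le6\varepsilon V(t)+22\Delta_\varepsilon(t).$$

*Proof.* See Appendix B.2.

The estimator is Algorithm 1, run after adding a little extra noise. At any level where $\Delta_\varepsilon(t)=O(\varepsilon)V(t)$, it has relative error $O(\varepsilon)$ and uses $O_\varepsilon(D(t))$ probes. After integrating over $t$, no such condition is needed.

**Corollary 4.2.** *Let $p_{\rm data}$ have finite support and entropy $H$, and let $\varepsilon\in(0,1]$. Some probe estimator has $\mathbb E\tau\le8e^{c_0/\varepsilon^2}H$ at every noise level, and $\mathcal E\le72\varepsilon H$.*

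*Proof.* We have $V((1+\varepsilon)t)/t^2\le4D((1+\varepsilon)t)\le8H$. By (3), $\int\Delta_\varepsilon(t)t^{-3}dt=((1+\varepsilon)^2-1)H\le3\varepsilon H$. ∎

A decision tree with logarithmic depth and bounded branching has polynomial size. This turns the probe bound into a bound on running time.

**Theorem 4.3.** *There is an absolute constant $c_2$ such that the following holds. Let $p_{\rm data}$ be supported on $N\ge2$ points. Fix $t>0$ and $\varepsilon\in(0,1]$, and put $A=e^{c_2/\varepsilon^2}$. There is a table of $O(dN^A)$ real numbers from which, given $(x,z)$ and $d$ fresh Gaussian variables, one computes an estimate in $O(Ad\log N)$ arithmetic operations, with*

$$\mathrm{MSE}_t\le c_2\big(\varepsilon V(t)+\Delta_\varepsilon(t)+t^2N^{-10}\big).$$

*Proof.* See Appendix B.3.

We do not bound the time needed to build the table.

### 4.2. Lower Bounds

Corollary 4.2 has the optimal dependence on $H$, and its constant must be at least exponential in $1/\varepsilon$.

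**Theorem 4.4.**

*(a) There is an absolute constant $c>0$ such that, for the uniform distribution on $\{\pm1\}^d$ and $t\in[1,2]$, every probe estimator with $\mathbb E\tau\le cH$ has $\mathrm{MSE}_t\ge cH$.*

*(b) For every sufficiently small $\varepsilon$ and every $d$, there is a distribution on $\{0,1\}^d$ with the following property. Every probe estimator with $\mathbb E\tau\le e^{1/(40\varepsilon)}H$ at all noise levels has $\mathcal E\ge\varepsilon H$.*

*Proof.* See Appendix B.4.

One might hope to replace Algorithm 1 by a list of neighbours, or a tangent space, stored for each training point. The next result shows that this cannot achieve the same bound.

**Theorem 4.5.** *For every integer $r\ge2$ there is $\varepsilon_r>0$ such that the following holds for infinitely many $N$. On some uniform distribution on $N$ points, every non-adaptive estimator with at most $\varepsilon_r(\log N)^r$ probes at each noise level has $\mathcal E\ge\varepsilon_r\log N$.*

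*Proof.* See Appendix B.5.

## 5. Related Work

**Estimators of the Empirical Score.** The closest work is that of Xu et al. (2023) and Niedoba et al. (2024), whose error measure we use. Yang et al. (2026) analyse reference batches for flow matching. Scarvelis et al. (2023) combine neighbours with random samples, and Shang et al. (2026) truncate the posterior to a retrieved subset. The error bounds in this literature involve importance ratios or gaps between logits. We know of no published bound that is linear in $\log N$ for all datasets, or in $D(t)$ for all distributions. Unlike our estimator, the retrieval methods also work without the source.

**Low-Dimensional Structure of Denoisers.** Kadkhodaie et al. (2024) observe that trained denoisers have approximately low-rank Jacobians in input-dependent bases. Theorem 4.1 shows that, for the optimal denoiser, the relevant directions can be found from the source and a few measurements. Chen et al. (2026) control the Frobenius norm of the posterior covariance, as in (1), to bound the number of denoiser calls made by a sampler. We study the cost of one call. Approximate message passing uses adaptive linear measurements for structured priors, and its relation to low-degree polynomials (Montanari and Wein, 2022; Fu et al., 2026) suggested the example in Theorem 4.5.

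**Gaussian Analysis.** Our overall argument follows the pattern of Friedgut (1998) and Benjamini et al. (1999): bound the high degrees by total influence, and show that small influences force small low-degree weight. Their arguments use a fixed coordinate system, which is unavailable here. Eldan (2018) and De et al. (2024) prove related structure theorems for functions whose gradients form a set of small Gaussian width. Lemma 3.2 uses the regularization of Moreau (1965). Lemma A.1(i) is the fourth-moment case of the noncommutative Khintchine inequality of Lust-Piquard (1986), which we iterate as in Haagerup and Pisier (1993). Our treatment of pairs of slots was guided by the minimum cut formula for entanglement of assistance (Horodecki et al., 2005), although we do not use that result.

## 6. Conclusions

Given the source and unlimited preprocessing, order $\log N$ inner products are sufficient, and in the worst case necessary, to estimate the empirical score to a small fixed integrated relative error. The result shows that search over the dataset is not inherently needed during training. It is not a practical replacement for nearest neighbour estimators: the constants are very large, the estimator is biased, and it cannot be used during sampling, where no source is available.

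Two questions remain. The optimal constant lies between $e^{\Omega(1/\varepsilon)}$ and $e^{O(1/\varepsilon^2)}$. It would also be useful to know whether the probe directions can be learned rather than tabulated.

## Impact Statement

This work is theoretical. It may inform cheaper training targets for generative models. Like the exact empirical score, our tables can reveal training data.

# Appendices

## A. Derivations

### A.1. Proof of Lemma 3.2

Let $s=(1+\lambda)t$. By (1), $\mu_s$ is the gradient of a smooth convex function. Hence the equation

$$w+\lambda\mu_s(w)=(1+\lambda)z$$

has a unique solution $w(z)$, which is smooth in $z$. Put $\nu(z)=\mu_s(w(z))$. With $C'=\nabla\mu_s(w)$,

$$\nabla\nu=(1+\lambda)C'(I+\lambda C')^{-1}.$$

This matrix is symmetric with eigenvalues in $[0,1+1/\lambda]$. Bounded support makes $\mu_s$ and each of its derivatives bounded, so the same holds for $\nu$.

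Let $z'=x+sg=(1+\lambda)z-\lambda x$. Then $w-z'=-\lambda(\nu(z)-x)$, and monotonicity of $\mu_s$ gives

$$\langle\nu(z)-\mu_s(z'),\,\nu(z)-x\rangle\le0 .$$

It follows that $|\nu(z)-x|\le|\mu_s(z')-x|$, so $\mathbb E|\nu(z)-x|^2\le V(s)$. Since $\nu$ is a function of $z$, we have $\mathbb E|\nu-\mu_t|^2=\mathbb E|\nu-x|^2-V(t)$. ∎

### A.2. Matrix Inequalities

For a matrix $M$, let $\sigma_a(M)$ be the sum of those squared singular values that exceed $a$.

**Lemma A.1.**

*(i) For independent standard Gaussians $\gamma_c$,*

$$\mathbb E\Big\|\sum_c\gamma_cM_c\Big\|_4^4\le2\Big\|\sum_cM_cM_c^\top\Big\|_2^2+2\Big\|\sum_cM_c^\top M_c\Big\|_2^2 .$$

*(ii) $\sigma_a(M_1+M_2)\le16\|M_1\|_4^4/a+4\|M_2\|_2^2$.*

*(iii) If the matrices $A_\alpha$ are orthonormal and $\sum_\alpha A_\alpha A_\alpha^\top\preceq I/R$, then*

$$\Big\|\sum_\alpha A_\alpha\otimes Z_\alpha\Big\|_4^4\le\frac1R\Big\|\sum_\alpha Z_\alpha^\top Z_\alpha\Big\|_2^2 .$$

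*Proof.* (i) Wick's formula gives three terms. Two are the squared norms on the right. The third is

$$\sum_{c,c'}\operatorname{tr}(M_cM_{c'}^\top M_cM_{c'}^\top)\le\sum_{c,c'}\|M_cM_{c'}^\top\|_2^2=\Big\|\sum_cM_c^\top M_c\Big\|_2^2.$$

(ii) Let $\sigma$ be the left side, and let $P$ project onto the corresponding left singular vectors. The rank of $P$ is at most $\sigma/a$, so

$$\sqrt\sigma\le\|PM_1\|_2+\|M_2\|_2\le(\sigma/a)^{1/4}\|M_1\|_4+\|M_2\|_2.$$

One of the last two terms is at least $\sqrt\sigma/2$.

(iii) Stack the $Z_\alpha$ in a block column $Z$. The linear map $Z\mapsto\sum A_\alpha\otimes Z_\alpha$ is an isometry for $\|\cdot\|_2$. Its value is the product of the block row $(A_\alpha\otimes I)$ and the block column $(I\otimes Z_\alpha)$, so its norm for $\|\cdot\|_\infty$ is at most $R^{-1/2}$. Both bounds hold for complex $Z$. By Riesz–Thorin interpolation for Schatten classes, its norm for $\|\cdot\|_4$ is at most $R^{-1/4}$. ∎

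### A.3. Tensor Notation

For $U\in(\mathbb R^n)^{\otimes j}$ and a set $S$ of slots, let $U_S$ be the matrix with rows indexed by $S$ and columns indexed by the other slots. Put

$$\rho_S(U)=U_SU_S^\top,\qquad \pi_S(U)=\|U_S\|_4^4=\operatorname{tr}\rho_S(U)^2 ,$$

and write $\|U\|$ for the Euclidean norm. Then $\pi_S=\pi_{S^c}$. Applying an orthogonal projection to slots outside $S$ decreases $\rho_S$ in the semidefinite order.

Contracting slots with independent standard Gaussian vectors preserves $\|U\|^2$ in expectation. Suppose that $U'$ is obtained by contracting a set $J$ of slots disjoint from $S$. Repeated use of Lemma A.1(i) gives

$$\mathbb E\,\pi_S(U')\le2^{|J|}\sum_{J'\subseteq J}\pi_{S\cup J'}(U).\tag{5}$$

## B. Proofs

### B.1. Proof of Proposition 3.3

We may assume $\delta\le B$, since $\sum_\ell W_\ell(u)\le B$. Put $\eta=R^{-2(L+1)}$ and $\theta=\Lambda^{1/2}R^{-1/4}$. Fix $1\le\ell\le L$ and let $k=\ell+1$. It suffices to prove $W_\ell(u)\le c^k(\delta+\theta B)$ for an absolute constant $c$.

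**Step 1: the coefficient tensors.** Define tensors with $k$ slots by

$$T=\mathbb E[\nabla^\ell u]/\sqrt{\ell!},\qquad Q=\mathbb E[\nabla^\ell\tilde u]/\sqrt{\ell!}.$$

They are symmetric because both Jacobians are symmetric. Orthogonality of the Hermite expansion gives

$$\|T\|^2=W_\ell(u)\le B,\qquad\rho_{\{1\}}(T)\preceq\mathbb E\,uu^\top\preceq\eta I,\qquad\|T-Q\|^2\le\delta.$$

In particular, $\|Q\|^2\le4B$.

Let $g_2,\dots,g_k$ be independent standard Gaussian vectors and put $G=(g_2+\dots+g_k)/\sqrt\ell$. Integration by parts gives

$$T=\kappa\,\mathbb E[C(G)\otimes g_3\otimes\dots\otimes g_k],\qquad\kappa=\ell^{(\ell-1)/2}/\sqrt{\ell!}\le2^k.\tag{6}$$

The same formula holds for $Q$, with $\nabla\tilde u$ in place of $C$. Let $Q_j$ be $Q$ with slots $j+1,\dots,k$ contracted against $g_{j+1},\dots,g_k$. Define $T_j$ in the same way.

**Step 2: the Lipschitz bound.** Let $S$ be a nonempty proper set of slots. By symmetry, assume $1\in S$ and $2\notin S$. Take unit tensors $a$ on $S$ and $b$ on $S^c$. Contract each slot $i\ge3$ against $g_i$ to get vectors $a(g)$ and $b(g)$, each with second moment one. By (6),

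$$\langle Q,a\otimes b\rangle=\kappa\,\mathbb E\big[a(g)^\top\nabla\tilde u(G)\,b(g)\big]\le2^k\Lambda .$$

So $\|Q_S\|_\infty\le2^k\Lambda$ and $\pi_S(Q)\le4^{k+1}\Lambda^2B$. By (5), for every nonempty proper $S\subset\{1,\dots,j\}$,

$$\mathbb E\,\pi_S(Q_j)\le4^{k-j}\,4^{k+1}\Lambda^2B.\tag{7}$$

**Step 3: the convexity bound.** Let $M$ be a matrix-valued function of $g_3,\dots,g_k$. Let $M^{\rm lin}$ be its Hermite component of degree exactly one in each of these vectors.

Projecting onto degree one in a single Gaussian vector $\gamma$ increases $\mathbb E\|M\|_4^4$ by a factor of at most $4$. Indeed, Bessel's inequality shows that the coefficients $M_c=\mathbb E_\gamma[M\gamma_c]$ satisfy

$$\sum_c M_cM_c^\top\preceq\mathbb E_\gamma MM^\top,\qquad \sum_c M_c^\top M_c\preceq\mathbb E_\gamma M^\top M.$$

The factor $4$ then follows from Lemma A.1(i) and Jensen's inequality.

Since $C\succeq0$, we have $\mathbb E\|C\|_{4/3}^{4/3}\le\mathbb E[\operatorname{tr}C+\operatorname{tr}C^2]\le B$. Thus (6) and Hölder's inequality give

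$$\mathbb E\langle T_2,M\rangle=\kappa\,\mathbb E\langle C(G),M^{\rm lin}\rangle\le3^kB^{3/4}\big(\mathbb E\|M\|_4^4\big)^{1/4}.$$

Now suppose that $M$ is the image of $Q_2$ under a possibly random orthogonal projection of the space of matrices. Then $\|M\|_2^2=\langle Q_2,M\rangle$. Also $\mathbb E\langle Q_2-T_2,M\rangle\le\frac12\delta+\frac12\mathbb E\|M\|_2^2$. Hence

$$\mathbb E\|M\|_2^2\le2\cdot3^kB^{3/4}\big(\mathbb E\|M\|_4^4\big)^{1/4}+\delta.\tag{8}$$

**Step 4: one contraction.** Set $a_k=R\eta$ and $a_{j-1}=R^2a_j$. Let

$$s_j=\mathbb E\,\sigma_{a_j}\big((Q_j)_{\{1\}}\big).$$

We have $\pi_{\{1\}}(T)\le\eta B$. Applying Lemma A.1(ii) to $Q=T+(Q-T)$ gives

$$s_k\le16B/R+4\delta.\tag{9}$$

Fix $j\ge3$ and condition on $Q_j$. Let $P$ project onto the eigenvectors of $\rho_{\{1\}}(Q_j)$ with eigenvalue at most $a_j$. Let $U$ be $Q_j$ with $P$ applied to slots $1$ and $2$. By symmetry of $Q_j$,

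$$\rho_{\{1\}}(U),\ \rho_{\{2\}}(U)\preceq a_jI,\qquad\|Q_j-U\|^2\le2\sigma_{a_j}\big((Q_j)_{\{1\}}\big).$$

Let $\Pi$ project onto the eigenvectors of $\rho_{\{1,2\}}(U)$ with eigenvalue above $Ra_j$. Its range lies in that of $P\otimes P$, so $\Pi U=\Pi Q_j$. The tensor $U'=U-\Pi U$ satisfies

$$\rho_{\{1\}}(U')\preceq a_jI,\qquad\rho_{\{1,2\}}(U')\preceq Ra_jI,$$

and $\|Q_j-U'\|^2=\|Q_j-U\|^2+\|\Pi Q_j\|^2$.

By symmetry, $Q_{j-1}$ is obtained by contracting slot $2$ of $Q_j$ against $g_j$. By (5), the corresponding contraction of $U'$ has expected $\pi_{\{1\}}$ at most $4Ra_j\|Q_j\|^2$. Apply Lemma A.1(ii) to the contractions of $U'$ and $Q_j-U'$, and take expectations. This gives

$$s_{j-1}\le256B/R+8s_j+4\,\mathbb E\|\Pi Q_j\|^2.\tag{10}$$

**Step 5: the low-rank part is small.** Let $(A_\alpha)$ be an orthonormal basis of the range of $\Pi$, viewed as $n\times n$ matrices. Taking partial traces in $\Pi\preceq\rho_{\{1,2\}}(U)/(Ra_j)$ gives

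$$\sum_\alpha A_\alpha A_\alpha^\top\preceq I/R,\qquad\sum_\alpha A_\alpha^\top A_\alpha\preceq I/R .$$

Split $\{3,\dots,j\}$ into two sets $S$ and $S'$. The matrix $(\Pi Q_j)_{\{1\}\cup S}$ has the form $\sum A_\alpha\otimes Z_\alpha$, where

$$\sum_\alpha Z_\alpha Z_\alpha^\top\preceq\rho_S(Q_j),\qquad\sum_\alpha Z_\alpha^\top Z_\alpha\preceq\rho_{S'}(Q_j).$$

Applying Lemma A.1(iii) to this matrix and to its transpose gives

$$\pi_{\{1\}\cup S}(\Pi Q_j)\le R^{-1}\min\{\pi_S(Q_j),\pi_{S'}(Q_j)\}.$$

At least one of $S,S'$ is nonempty, so (7) applies to it.

The projection $\Pi$ is independent of $g_3,\dots,g_j$. Contracting $\Pi Q_j$ against these vectors gives $M=\Pi Q_2$, with $\mathbb E\|M\|_2^2=\mathbb E\|\Pi Q_j\|^2$. By (5) and (7), $\mathbb E\|M\|_4^4\le16^k\Lambda^2B/R$. Then (8) yields

$$\mathbb E\|\Pi Q_j\|^2\le2\cdot6^k\theta B+\delta.\tag{11}$$

**Step 6: conclusion.** Since $1/R\le\theta$, inequalities (9)–(11) give $s_2\le c^k(\delta+\theta B)$ for an absolute constant $c$.

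Let $M$ be the part of the matrix $Q_2$ whose squared singular values are at most $a_2$. Here $a_2=R^{2k-3}\eta\le1/R$, so $\mathbb E\|M\|_4^4\le4B/R$. By (8),

$$\|Q\|^2=s_2+\mathbb E\|M\|_2^2\le s_2+3^{k+1}\theta B+\delta.$$

Finally, $W_\ell(u)=\|T\|^2\le2\|Q\|^2+2\delta$. ∎

### B.2. Proof of Theorem 4.1

Choose

$$L_0=\lceil1/\varepsilon\rceil,\quad L=4L_0,\quad\lambda=(4c_1)^{-L},\quad\Lambda=2/\lambda,\quad R=4\lambda^{-6},\quad\eta=R^{-2(L+1)}.$$

Then $\Lambda^{1/2}R^{-1/4}=\lambda\le\varepsilon/4$, and $1/\eta\le e^{c_0/\varepsilon^2}$ for an absolute constant $c_0$.

**Step 1: setup.** We first analyse Algorithm 1 at an arbitrary noise level $s$. Take $\nu$ from Lemma 3.2 at that level and put $\tilde u=(\nu(z)-x)/s$.

Condition on the final record $\mathcal F$. Let $K$ be the unprobed subspace and $P$ its projection. Until Step 4, expectations and Hermite weights refer to the remaining standard Gaussian vector on $K$. Put

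$$B_*=\mathbb E\big[|u|^2+\operatorname{tr}C+\operatorname{tr}C^2+\lambda^{-1}|u-\tilde u|^2\big].$$

**Step 2: the unprobed components.** The maps $Pu,P\tilde u:K\to K$ have Jacobians $PCP$ and $P\nabla\tilde uP$. The stopping rule says that $\mathbb E[Puu^\top P]\preceq\eta I$. Proposition 3.3 therefore gives

$$\sum_{\ell=1}^LW_\ell(Pu)\le c_1^L\lambda B_*=4^{-L}B_*.\tag{12}$$

**Step 3: all components.** Let $\bar C$ be the image of $C$ under the Ornstein–Uhlenbeck operator on $K$ that multiplies degree $i$ by $2^{-i}$. This operator is an average, so $\bar C\succeq0$ and $\mathbb E\|\bar C\|_2^2\le B_*$. By (4) and (12),

$$\mathbb E\|P\bar CP\|_2^2=\sum_{\ell\ge1}\ell\,4^{1-\ell}W_\ell(Pu)\le2\cdot4^{-L}B_* .$$

Positivity of $\bar C$ gives

$$\|\bar CP\|_2^2=\operatorname{tr}\big(\bar C\cdot\bar C^{1/2}P\bar C^{1/2}\big)\le\|\bar C\|_2\,\|P\bar CP\|_2 .$$

By Cauchy–Schwarz,

$$\sum_{\ell\ge1}\ell\,4^{1-\ell}W_\ell(u)=\mathbb E\|\bar CP\|_2^2\le2\cdot2^{-L}B_*.$$

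Hence the degrees from $1$ to $L_0$ contribute at most $2\cdot4^{L_0}2^{-L}B_*=2\cdot4^{-L_0}B_*\le\varepsilon B_*/2$ to the variance of $u$. By (4), the higher degrees contribute at most $B_*/L_0\le\varepsilon B_*$. So the conditional variance of $u$ is at most $\frac32\varepsilon B_*$.

**Step 4: averaging.** Average over $\mathcal F$, and use (1) and Lemma 3.2. This gives

$$\mathrm{MSE}_s\le\frac{3\varepsilon}2\Big[2V(s)+\frac{sV'(s)}2+\frac{V((1+\lambda)s)-V(s)}\lambda\Big].\tag{13}$$

Write $\Delta=\Delta_\varepsilon(t)$. The interval $[t,(1+\varepsilon/2)t]$ has measure at least $\varepsilon/3$ under $ds/s$. Since $(1+\lambda)(1+\varepsilon/2)\le1+\varepsilon$, the last two terms in the bracket integrate over this interval to at most $\Delta/2+\Delta$.

Let $s$ be the smallest point of the interval at which their sum is at most $9\Delta/(2\varepsilon)$. As $V(s)\le V(t)+\Delta$,

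$$\mathrm{MSE}_s\le3\varepsilon V(t)+10\Delta.\tag{14}$$

The estimator adds its own noise to $z$ to form $z'$ at level $s$, and runs Algorithm 1 on $z'$. Each probe of $z'$ needs one probe of $z$. By (2) and (14),

$$\mathbb E|\hat\mu-\mu_t(z)|^2\le2\big(3\varepsilon V(t)+10\Delta\big)+2\Delta .$$

Lemma 3.1 gives $\mathbb E\tau\le V(s)/(s^2\eta)\le e^{c_0/\varepsilon^2}V((1+\varepsilon)t)/t^2$. ∎

### B.3. Proof of Theorem 4.3

We work at the level $s\le2t$ chosen above and write $z=x+sg$. By (2), it suffices to prove the stated bound for the error relative to $\mu_s(z)$.

**Limiting the depth.** Let $x'$ be a posterior sample, independent of $x$ given $z$. Then $g'=(z-x')/s$ is standard Gaussian and $(x-x')/s=g'-g$. Hence

$$|x-x'|/s\le\max_e|\langle g,e\rangle|+\max_e|\langle g',e\rangle|,$$

where $e$ ranges over the at most $N^2$ normalized differences of data points. Also $u=\mathbb E[x'-x\mid x,z]/s$. Gaussian tail bounds and Jensen's inequality therefore give a number $b=O(\log N)$ with $\mathbb E(|u|^2-b)_+\le N^{-10}$.

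Let $m=\lceil b/(\varepsilon\eta)\rceil$. If Algorithm 1 has not stopped after $m$ probes, return $x$. By Lemma 3.1, this adds at most

$$s^2\big(b\Pr(\tau>m)+N^{-10}\big)\le\varepsilon V(s)+s^2N^{-10}$$

to the error.

**Limiting the branching.** Let $h^2=\varepsilon\eta/\Lambda^2$. Partition $\mathbb R$ into $q=O(h^{-2})$ cells: intervals of length at most $h/2$ covering $[-4/h,4/h]$, and two tails. If a standard Gaussian $\xi$ is resampled within its cell to give $\tilde\xi$, then $\mathbb E(\xi-\tilde\xi)^2\le h^2$.

Build one tree for each source. At each node and for each cell, independently draw a representative from the standard Gaussian conditioned on that cell. The corresponding child continues the depth-limited algorithm as though the representative had been the answer. Internal nodes store directions and leaves store outputs. A query follows the cells of the true answers $\xi_i=\langle v_i,z-x\rangle/s$.

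Let $\tilde\xi_i$ be the representatives on the query's path, and put

$$\tilde g=g+\sum_i(\tilde\xi_i-\xi_i)v_i,\qquad \tilde z=x+s\tilde g.$$

Average over both $g$ and the tree. Given the past, each pair $(\xi_i,\tilde\xi_i)$ has the law of $(\xi,\tilde\xi)$, and the unprobed part of $g$ remains Gaussian. Hence $\tilde g$ is standard Gaussian given $x$. The tree's output is exactly that of the depth-limited algorithm on $\tilde z$, and $\mathbb E|g-\tilde g|^2\le h^2D(s)/\eta$.

Comparing $\mu_s$ with the Lipschitz map $\nu$ at both $z$ and $\tilde z$ gives

$$\mathbb E|\mu_s(z)-\mu_s(\tilde z)|^2\le3\big(2\Delta+\Lambda^2s^2h^2D(s)/\eta\big)=6\Delta+3\varepsilon V(s).$$

Together with (14), this proves the error bound on average over trees, and hence for some fixed choice of trees.

The trees have at most $Nq^{m+1}$ nodes in total, and a query takes $O(m(d+\log q))$ operations. Both bounds have the stated form. ∎

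### B.4. Proof of Theorem 4.4

Let $\mathcal F$ record the source, the estimator's randomness and all answers. Let $P$ project onto the unprobed subspace.

**(a)** Here $H=d\log2$. The matrix $C$ is diagonal with entries $t^{-2}\operatorname{sech}^2(z_j/t^2)\le1$. Thus $\mathbb E\operatorname{tr}C\ge2c'd$ for an absolute constant $c'>0$. If $\mathbb E\tau\le c'd$, integration by parts given $\mathcal F$ yields

$$\mathbb E\langle\mu_t(z)-\hat\mu,Pg\rangle=t\,\mathbb E\operatorname{tr}(PC)\ge\mathbb E\operatorname{tr}C-\mathbb E\tau\ge c'd .$$

Cauchy–Schwarz gives $\mathrm{MSE}_t\ge c'^2d$.

**(b)** Let the coordinates of $x$ be independent Bernoulli variables with mean $p=e^{-1/(16\varepsilon)}$. For small $\varepsilon$,

$$H\le2dp\log(1/p)=\frac{dp}{8\varepsilon},\qquad\mathbb E\tau\le e^{1/(40\varepsilon)}H\le d\sqrt p .$$

Put $\beta=t^{-2}$, so that $\mathcal E=\frac12\int_0^\infty\mathrm{MSE}\,d\beta$. Let $\phi_j=\Pr(x_j=1\mid z_j)$, which is the $j$th coordinate of $\mu_t(z)$.

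By (1), the one-coordinate error $\mathbb E\phi_j(1-\phi_j)$ has derivative $-\mathbb E\phi_j^2(1-\phi_j)^2$ in $\beta$. It equals $p(1-p)$ at $\beta=0$. At $\beta_0=16\log(1/p)$ it is at most $p^2$, as one sees by thresholding $z_j$ at $1/2$. Therefore

$$\int_0^{\beta_0}\mathbb E\big[\phi_j^2\,1_{x_j=0}\big]d\beta=\int_0^{\beta_0}\mathbb E\big[\phi_j^2(1-\phi_j)\big]d\beta\ge p/2.\tag{15}$$

We show that the estimator captures little of this quantity. Condition on a source with $x_j=0$. Then $\phi_j=\phi(g_j)$ for a function $\phi$ with $0\le\phi\le1$. Moreover $\mathbb E\phi\le p$, because $(1-p)\mathbb E\phi$ is the one-coordinate error.

After $i$ probes, let $\hat g_j(i)$ be the conditional mean of $g_j$ and put $r_j(i)=\sum_{l\le i}\langle v_l,e_j\rangle^2$. Stop just before a probe that would make $r_j$ exceed $1/4$, or at the end if there is none. This is a stopping time, because each direction is chosen before its answer is seen.

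Let $E_j$ be the event of stopping early. Since $\sum_jr_j(\tau)=\tau$, we have $\sum_j1_{E_j}\le4\tau$. Let $Y_j$ be the conditional mean of $\phi(g_j)$ at the stopping time.

For a standard Gaussian $\xi$, define

$$\psi(y)=\mathbb E\,\phi\big(y+\tfrac{\sqrt3}2\xi\big),\qquad\Psi(y,r)=\mathbb E\big[\psi\big(y+\sqrt{1/4-r}\;\xi\big)^2\big].$$

Up to the stopping time, $\Psi(\hat g_j(i),r_j(i))$ is a bounded martingale. By Jensen's inequality, its final value is at least $Y_j^2$. Gaussian hypercontractivity (Nelson, 1973) states that the Ornstein–Uhlenbeck operator with correlation $1/2$ is a contraction from $L^{5/4}$ to $L^2$. Hence

$$\mathbb EY_j^2\le\Psi(0,0)\le(\mathbb E\phi^{5/4})^{8/5}\le p^{8/5}.$$

Outside $E_j$ we have $\mathbb E[\phi_j\mid\mathcal F]=Y_j$. On $E_j$ we bound the square of this quantity by the quantity itself. Since $E_j$ is known at the stopping time,

$$\mathbb E\big[\mathbb E[\phi_j\mid\mathcal F]^2\big]\le\mathbb EY_j^2+\mathbb E[Y_j1_{E_j}]\le p^{8/5}+p^{4/5}\Pr(E_j)^{1/2}.$$

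Sum over $j$ with $x_j=0$, average over the source, and apply Cauchy–Schwarz. The result is at most

$$dp^{8/5}+2p^{4/5}\sqrt{d\,\mathbb E\tau}\le3dp^{21/20}.$$

The MSE is at least the sum of the expected conditional variances of the $\phi_j$. Using (15), for small $p$ we obtain

$$\mathcal E\ge\frac d2\Big(\frac p2-3\beta_0p^{21/20}\Big)\ge\frac{dp}8\ge\varepsilon H. \qquad∎$$

### B.5. Proof of Theorem 4.5

Let $y_1,\dots,y_r$ be independent and uniform on $\{\pm1\}^n$, and set

$$x=\big(y_1,\dots,y_r,\ n^{-(r-1)/2}\,y_1\otimes\dots\otimes y_r\big).$$

Then $N=2^{rn}$ and $|x|^2=(r+1)n$. Fix $t\in[4(r+1),8(r+1)]$ and write the noise as $g=(g_1,\dots,g_r,\Gamma)$. Constants below depend only on $r$, and $n$ is large.

Let $\Xi$ be the vector whose first block is $n^{-r/2}\,\Gamma(\cdot,g_2,\dots,g_r)$ and whose other blocks vanish. Then $\mathbb E|\Xi|^2=1$.

**The correction $u$ correlates with $\Xi$.** Let $x'$ be a posterior sample, independent of $x$ given $z$, with blocks $y'_a$. Integrate by parts in $\Gamma$, use the symmetry of $\nabla u$, and integrate by parts back in $g_1$. With $u_\Gamma$ denoting the last block of $u$, this gives

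$$\mathbb E\langle u,\Xi\rangle=n^{-r/2}\,\mathbb E\langle u_\Gamma,g_1\otimes\dots\otimes g_r\rangle=\frac{n^{1/2-r}}t\,\mathbb E\prod_{a=1}^r\langle y'_a,g_a\rangle .$$

The vector $g'_a=g_a-(y'_a-y_a)/t$ is standard Gaussian. Expanding $|g'_a|^2$ gives

$$\langle y'_a,g_a\rangle=\frac{|y'_a-y_a|^2}{2t}+\langle y_a,g_a\rangle+\frac t2\big(|g_a|^2-|g'_a|^2\big).$$

The first term lies in $[0,n]$. The other two have $L^r$ norm $O(\sqrt n)$.

If $y_a$ and $y'_a$ were independent, the event $|y'_a-y_a|^2<n$ would have probability at most $e^{-n/8}$. Also $I(x;x')\le I(x;z)\le(r+1)n/(2t^2)$. By Fano's inequality, this event has probability at most

$$\frac{I(x;x')+\log2}{n/8}\le\frac1{4(r+1)}+o(1).$$

So with probability at least $1/2$, we have $|y'_a-y_a|^2\ge n$ for all $a$. The expectation of the product is therefore at least $\frac12(n/2t)^r-O(n^{r-1/2})$. For some $c_r>0$,

$$\mathbb E\langle u,\Xi\rangle\ge c_r\sqrt n.\tag{16}$$

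**A non-adaptive estimate does not.** Condition on $x$ and the estimator's randomness. The probes then span a fixed subspace of dimension at most $m$, with projection $\Pi$.

The $i$th coordinate of $\Xi$ belongs to the Gaussian chaos of degree $r$, with kernel

$$n^{-r/2}\sum_{b=(b_2,\dots,b_r)}e_{\Gamma,(i,b)}\otimes e_{2,b_2}\otimes\dots\otimes e_{r,b_r}.$$

Here $e_{\Gamma,\cdot}$ and $e_{a,\cdot}$ are the coordinate vectors of the blocks. Conditioning on $\Pi g$ applies $\Pi$ to each slot of this kernel. Keeping only the projection on the first slot gives

$$\mathbb E\big|\mathbb E[\Xi\mid\Pi g]\big|^2\le r!\,n^{-r}\sum_{i,b}|\Pi e_{\Gamma,(i,b)}|^2\le r!\,m/n^r .$$

Now remove the conditioning. The best estimate of $u$ is $\hat u=\mathbb E[u\mid\mathcal F]$, and $\mathbb E|\hat u|^2\le D(t)\le n$. By (16) and Cauchy–Schwarz,

$$\big(\mathbb E|u-\hat u|^2\big)^{1/2}\ge\mathbb E\langle u-\hat u,\Xi\rangle\ge\sqrt n\,\Big(c_r-\sqrt{r!\,m/n^r}\Big).$$

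If $m\le c_r^2n^r/(4\,r!)$, then $\mathrm{MSE}_t\ge c_r^2t^2n/4$ throughout the chosen interval of $t$. Integrating over that interval and substituting $n=\log N/(r\log2)$ proves the theorem. ∎
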